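# An approximability dichotomy for the maximum saving partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the MAXIMUM SAVING PARTITION PROBLEM, weighted jobs are partitioned into feasible sets so as to maximize the cost saved relative to the partition into singletons. We determine which hereditary classes of constraints admit an approximation scheme, when machines have a bounded number of modes and each job needs a bounded number of exclusive tools. If the class has a certain exchange property, there is a randomized scheme for arbitrary weights and for all five cost functions of Hassin and Monnot. Otherwise some constant ratio is NP-hard, even with unit weights, three modes and one tool per job. For conflict graphs and the Max function, we obtain such a classification without tools, in terms of forbidden induced subgraphs.

*Keywords:* Partitioning; Color saving; Approximation schemes; Dichotomy; Ramsey theory

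## 1. Introduction

A set $V$ of jobs with weights $w_v\ge0$ is to be distributed among identical machines. The sets that one machine can process, called *feasible*, form an *independence system*: singletons are feasible, and so are subsets of feasible sets. A set $S$ costs $f(S)$, and its *saving* is $g(S)=\sum_{v\in S}w_v-f(S)$. The MAXIMUM SAVING PARTITION PROBLEM of Hassin and Monnot [11] asks for a partition into feasible sets of maximum total saving. When the feasible sets are the independent sets of a graph, it is called COLOR SAVING.

A $\frac12$-approximation is given in [11] for five cost functions, or *criteria*. For a set with weights $w_1\ge\dots\ge w_l$, $l\ge2$, and a fixed rational $0\le\alpha<1$, they are

- **Max**: $w_1$; **Min**: $w_l$; **Mean**: $(w_1+\dots+w_l)/l$;
- **Max-Convex**: $\alpha w_1+(1-\alpha)w_2$; **Ext-Convex**: $\alpha w_1+(1-\alpha)w_l$.

A singleton costs its weight. With unit weights the criteria coincide, and better ratios are known for COLOR SAVING, such as $\frac{289}{360}$ [6] and $\frac{193}{240}$ [2]. Hassin and Monnot ask how unit-weight results can be put to use for general weights.

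The problem contains 3-DIMENSIONAL MATCHING, so it has no approximation scheme unless P = NP. Two exceptions are noted in [11]. If feasible sets have at most two jobs, a matching is optimal. If they are the feasible bins of BIN PACKING and the weights are 1, there is a scheme [5]. We show that these are two cases of one property, and that this property is the exact boundary in the setting described below.

An *array* is a table of distinct jobs whose rows are feasible sets. A *transversal* has one job from each column. A set is *thin* if it is feasible and has at most two jobs from each row. A class $\mathcal C$ of independence systems has the **pair-exchange property** if

> for every $k$ there is a $t$ such that every array with $t$ rows and $k$ columns, in any system of $\mathcal C$, has a thin transversal.

Our classes are *hereditary*, that is, closed under isomorphism and deletion of jobs. As in classifications of constraint satisfaction problems, an instance may use several constraints from the class. In an *instance of order $q$ over $\mathcal C$*, a machine runs in one of at most $q$ *modes*. Each mode is a system from $\mathcal C$ on a subset of $V$, and these subsets cover $V$. Each job also needs at most $q$ *tools*. A set is feasible if it is feasible in some mode and no two of its jobs need the same tool. One mode and no tools give the ordinary problem on $\mathcal C$.

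Our main result is the following dichotomy. If $\mathcal C$ has the pair-exchange property, then there is a randomized approximation scheme for every fixed order, every criterion and arbitrary weights (Theorem 5). If it does not, then some constant ratio is NP-hard with unit weights, three modes and one tool per job (Theorem 11). In this setting, therefore, the existence of a scheme depends on neither the weights nor the criterion. The first case includes weighted BIN PACKING with a fixed number of matroid constraints and arbitrary conflicts among the items larger than $\frac13$.

For graphs and the **Max** criterion we give a second dichotomy, with modes but without tools (Theorems 8 and 12). It yields randomized schemes for weighted COLOR SAVING in even-hole-free graphs, and hence chordal graphs, and in $K_s$-free graphs and line graphs.

Several ingredients come from earlier work. The pair-exchange property is related to the rainbow independent sets of Aharoni, Briggs, Kim and Kim [1], which take at most one vertex from each given set. The Ramsey reduction to homogeneous arrays and the graphs $G(D,m)$ of Section 5 appear in [1]. Shifting jobs between rows recalls linear grouping [8]. The closest precedent for our rounding is the work of Kahn and Kayll [12], who combine the semi-random method with random matchings to round fractional covers of hypergraphs. We need an algorithmic packing statement that preserves the probability of every set. We prove it by merging matchings along short paths, in the spirit of [4], and by adapting the branching process analysis of random greedy packing [14,15].

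We use the following conventions. The optimal saving is *opt*, and the saving of our solution is *apx*. A *scheme* gives, for each fixed $\varepsilon>0$, a randomized polynomial-time algorithm with $E[apx]\ge(1-\varepsilon)opt$. It accesses the constraints only by testing feasibility. Its running time involves Ramsey numbers and is not practical. For each criterion,
$$g(S)=\sum_j c_jw_j,$$
where the weights are in nonincreasing order and $c_j\in[0,1]$ depends only on $j$ and $|S|$. Moreover $f(S)\le w_1$. Disjoint feasible sets are always completed to a partition by singletons.

We first describe the rounding and a generic scheme. We then apply the scheme to independence systems and to graphs, and end with the hardness results. We do not improve the ratio for unrestricted instances. The classification for a single mode remains open, and so does the classification of general systems without tools.

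## 2. Rounding algorithm

Fix an integer $K\ge2$ and a rational $0<\varepsilon\le\frac1{10}$. A *split set* $\sigma$ is a feasible set of at most $K$ jobs, together with a partition of it into *blocks* of one or two jobs. We write $B\in\sigma$ if $B$ is a block of $\sigma$, and $|\sigma|$ for the number of blocks. Consider vectors $x\ge0$, indexed by split sets, with the following properties.

(1) For each job, the split sets containing it have total value at most 1.

(2) The vector $z$ defined on pairs by $z_e=\sum_{\sigma\ni e}x_\sigma$ is a convex combination of matchings of the complete graph on $V$.

(3) For any two jobs, the split sets containing them in different blocks have total value at most $\delta$.

One can optimize linear functions subject to (1)–(3), and decompose a point of the matching polytope into matchings, in polynomial time [7,10]. We identify a matching with the partition of $V$ into its edges and its uncovered jobs.

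Let $J=\lceil K/\varepsilon\rceil$. The algorithm uses constants $\varepsilon=\eta_0>\eta_1>\dots>\eta_J=\delta$, which are chosen in the proof. Given $\eta$, put
$$\Delta=\frac2\eta+2,\qquad N=\Big\lceil\frac{2K}{\varepsilon^3\eta}\Big\rceil,\qquad\theta=\frac{\varepsilon\eta}{4N+2\Delta},$$
and choose $L\ge1$ with $(L+1)(1-\theta)^{L+1}\le\theta$.

**Algorithm 1.**

1. Choose $j\in\{0,\dots,J-1\}$ uniformly, and set $\eta=\eta_j$, $\eta'=\eta_{j+1}$. A pair $e$ is *heavy* if $z_e\ge\eta$ and *light* if $z_e<\eta'$. Discard every split set that has a two-job block of neither type. In the others, break each light block into singletons, keeping the identity of the split set. Let $\Gamma$ be the graph of heavy pairs on $V$. From now on, a block is a vertex or an edge of $\Gamma$.

2. Take a distribution on matchings of $\Gamma$ in which each edge $e$ has probability $(1-\varepsilon)z_e$. Let $\pi_B$ be the probability of block $B$. Draw $M_1,\dots,M_N$ independently, and let $\varphi_B$ be the fraction of them that contain $B$. Discard every split set that has a block with $\varphi_B<(1-\varepsilon)\pi_B$.

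3. Set $A_1=M_1$, and construct a matching $M$ as follows.

   3.1. For $i=1,\dots,N-1$, delete each edge of $A_i\cup M_{i+1}$ independently with probability $\theta$. Then delete all components with more than $L$ edges. In each remaining component, keep the edges of $A_i$ with probability $i/(i+1)$, and otherwise keep those of $M_{i+1}$. The result is $A_{i+1}$.

   3.2. Mark each block independently with probability $\theta$. Remove the edges of $A_N$ that meet a marked block, and add every marked edge that meets no other marked block. The result is $M$.

4. Let $p_B$ be the probability, over Step 3, that $B\in M$. Let $p_\sigma$ be the probability that all blocks of $\sigma$ are in $M$. Put $y_\sigma=(1-3\varepsilon)x_\sigma$ for the undiscarded split sets. For each block $B$, add a *dummy* split set consisting of $B$ alone, with its $y$-value chosen so that $\sum_{\sigma\ni B}y_\sigma=p_B$.

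5. During $0\le\tau\le1-\varepsilon$, let each $\sigma$ *ring* according to an independent Poisson process of rate
$$\lambda_\sigma(\tau)=\frac{y_\sigma}{p_\sigma(1-\tau)^{|\sigma|}}.$$
Accept a ring if all its blocks are in $M$ and none was used by an earlier accepted ring. Return the accepted split sets that are not dummies.

**Theorem 1.** *The constants $\eta_j$ can be chosen, depending only on $K$ and $\varepsilon$, so that the following holds. If $x$ satisfies (1)–(3), then Algorithm 1 returns disjoint sets, and it returns each $\sigma$ with probability at least $(1-7\varepsilon)x_\sigma$.*

**Proof.** The returned sets are disjoint because they use distinct blocks of $M$.

*Discarded sets.* A pair is neither heavy nor light for at most one value of $j$. So Step 1 discards a given $\sigma$ with probability at most $K/J\le\varepsilon$. After this step, (3) holds with $2\eta'$ in place of $\delta$. The degrees of $\Gamma$ are at most $1/\eta$, and each block meets at most $\Delta$ blocks, itself included.

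Let $x(B)$ be the total value of the split sets that now have block $B$. We have
$$\pi_B\ge(1-\varepsilon)x(B)\quad\text{and}\quad\pi_B\ge\eta/2.$$
This is immediate for an edge. For a vertex $v$, let $\zeta$ be the sum of $z_e$ over the heavy pairs at $v$. Then $\pi_{\{v\}}=1-(1-\varepsilon)\zeta\ge\max\{\varepsilon,1-\zeta\}$, and $x(\{v\})\le1-\zeta$ by (1).

By Chebyshev's inequality, $\varphi_B<(1-\varepsilon)\pi_B$ has probability at most $1/(N\varepsilon^2\pi_B)\le\varepsilon/K$. So Step 2 discards a given $\sigma$ with probability at most $\varepsilon$. We now fix the outcome of Steps 1 and 2.

*The matching $M$.* The graph $A_i\cup M_{i+1}$ has maximum degree 2. Each of its edges lies in at most $L+1$ connected subgraphs with $L+1$ edges. Hence, given $A_i$, an edge is lost in the two deletions with probability at most $2\theta$. By induction,
$$\varphi_e-2\theta N\le\Pr(e\in A_N)\le\varphi_e$$
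for every edge $e$. The upper bounds give $\Pr(\{v\}\in A_N)\ge\varphi_{\{v\}}$ for every vertex $v$.

A block of $A_N$ stays in $M$ if no block meeting it is marked. Thus, for a block of an undiscarded split set,
$$p_B\ge\varphi_B-\theta(2N+\Delta)\ge(1-\varepsilon)\pi_B-\varepsilon\eta/2\ge(1-3\varepsilon)x(B).$$
The dummy values in Step 4 are therefore nonnegative.

If the blocks of $\sigma$ are marked and no other block meeting them is marked, then they all belong to $M$. Hence
$$p_\sigma\ge\kappa:=\theta^K(1-\theta)^{K\Delta}.$$
Put $\Lambda=1/(\kappa\varepsilon^K)$. The rings with a given block have total rate at most $\Lambda$. Those that also contain a given job in another block have total rate at most $2\eta'\Lambda$.

Attach all coins of Step 3 to blocks, letting a component use a coin of its first edge in a fixed order. Each round of Step 3.1 looks only a distance $L+1$ away. So there is a constant $R=R(K,\varepsilon,\eta)$ such that the event $B\in M$ depends only on coins within distance $R$ of $B$ in $\Gamma$. Groups of blocks at mutual distance more than $2R$ thus enter $M$ independently.

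*The tree of a ring.* Insert an extra ring of an undiscarded $\sigma_0$ at time $\tau_0$. We claim that it is accepted with probability at least
$$(1-\varepsilon)\,p_{\sigma_0}(1-\tau_0)^{|\sigma_0|}.\tag{4}$$

Make this ring the root of a tree, and call all its blocks *new*. If $B$ is a new block of a ring at time $\tau$, the *children at $B$* are all rings before $\tau$ that have block $B$. The new blocks of such a child are its blocks other than $B$. The tree is finite almost surely. A ring of the tree *succeeds* if its new blocks are in $M$ and none of its children succeeds.

A block $B\in M$ is used before time $\tau$ if and only if some child at $B$ before $\tau$ succeeds. This follows by induction on the number of rings before $\tau$. Indeed, the ring that uses $B$ succeeds. Conversely, a successful child is accepted unless $B$ has already been used. Consequently the root is accepted exactly when it succeeds.

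*The ideal tree.* Modify this construction in two ways. Generate the children at each new block from fresh Poisson processes. Replace the event that the new blocks of a ring are in $M$ by an independent event. Its probability is $p_{\sigma_0}$ for the root, and $p_\sigma/p_B$ for a ring of $\sigma$ that is a child at $B$.

The expected number of rings at depth $d$ is at most $(K\Lambda)^d/d!$, since times decrease along each branch. So the expected number of new blocks is at most $Ke^{K\Lambda}$.

Let $r_B(\tau)$ be the probability that no child at $B$ before $\tau$ succeeds in the ideal tree. The successful children form a Poisson process, and so
$$r_B'(\tau)=-r_B(\tau)\sum_{\sigma\ni B}\frac{y_\sigma}{p_B(1-\tau)^{|\sigma|}}\prod_{B'\in\sigma,\;B'\ne B}r_{B'}(\tau),\qquad r_B(0)=1.$$
This finite system of differential equations has a unique solution. Since $\sum_{\sigma\ni B}y_\sigma=p_B$, the solution is $r_B(\tau)=1-\tau$ for all $B$. The ideal root therefore succeeds with probability exactly $p_{\sigma_0}(1-\tau_0)^{|\sigma_0|}$.

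*Comparison of the trees.* Reveal the ideal tree one new block at a time, listing the children at that block in order of time. A ring is a *collision* if one of its new blocks is within distance $2R$ of a block that has already appeared.

Until the first collision, the real tree can be generated with the same rings. To see this, consider the moment when the children at $B$ are requested. The previously inspected part of the real processes at $B$ concerns split sets that contain both $B$ and a block treated earlier. That part contains no child at $B$, as otherwise a collision would already have occurred. In the ideal tree, any ring of such a split set is a collision. The uninspected parts have the same distribution in both trees.

If there is no collision, the groups of new blocks of different rings are at mutual distance more than $2R$. Also, the new blocks of a child at $B$ are at distance more than $2R$ from $B$. The groups then enter $M$ independently, with exactly the probabilities used in the ideal tree. So the two success probabilities differ by at most the probability of a collision.

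At most $W=2(1+1/\eta)^{2R}$ jobs lie within distance $2R$ of a block. While at most $Z$ blocks have appeared, collisions occur at the current block at rate at most $2ZW\eta'\Lambda$. By Markov's inequality, the probability of a collision is at most
$$Ke^{K\Lambda}/Z+2Z^2W\Lambda\eta'.$$
The numbers $\kappa,\Lambda,W$ do not depend on $\eta'$. Choose $Z$, and then $\eta'<\eta$, so that this sum is at most $\kappa\varepsilon^{K+1}$. This defines $\eta_{j+1}$ from $\eta_j$. It also proves (4), because $p_{\sigma_0}(1-\tau_0)^{|\sigma_0|}\ge\kappa\varepsilon^K$.

Finally, the expected number of accepted rings of $\sigma_0$ is the integral of $\lambda_{\sigma_0}(\tau)$ times the acceptance probability of an extra ring at $\tau$. By (4), it is at least $(1-\varepsilon)^2y_{\sigma_0}$. At most one ring of $\sigma_0$ is accepted. Allowing for the discards, $\sigma_0$ is returned with probability at least
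$$(1-2\varepsilon)(1-\varepsilon)^2(1-3\varepsilon)x_{\sigma_0}\ge(1-7\varepsilon)x_{\sigma_0}.\qquad\square$$

Each $p_\sigma$ depends on a bounded number of coins and can be computed by enumeration. The expected number of rings is $O(|V|)$. Sampling to polynomial precision and aborting unusually long runs changes the output with arbitrarily small probability. Thus Algorithm 1 can be run in polynomial time, at an arbitrarily small relative loss in the guarantees below.

## 3. Generic scheme

We first note that large sets are not needed.

**Lemma 2.** *For each criterion and each $k\ge3$, every set $S$ has a partition into sets of size at most $k$ with total saving at least $(1-4/k)g(S)$.*

**Proof.** Let $S=\{1,\dots,l\}$, with $l>k$ and $w_1\ge\dots\ge w_l$. Take $\{1,\dots,k-1,l\}$ as the first part, and cut the other jobs into consecutive runs of $k$, the last possibly shorter. The runs cost at most
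$$w_k+w_{2k}+\dots\le\frac{w_2+\dots+w_l}{k-1}\le\frac{2g(S)}k.$$
The first part costs $f(S)$ for all criteria except **Mean**. For **Mean** it costs at most $(w_1+\dots+w_l)/k\le2g(S)/k$. $\square$

Call a family of weighted instances *recombinable* if, for all $k$ and $\varepsilon>0$, the following holds for every sufficiently large $t$, uniformly over the family. Whenever the rows of a $t\times k$ array each have saving at least $\gamma>0$, the array contains disjoint thin sets of total saving at least $(1-\varepsilon)t\gamma$. These sets need not be transversals.

Given such a family and $\varepsilon\le\frac1{10}$, let $k=\lceil4/\varepsilon\rceil$. Choose $t$ large enough for $\varepsilon$ and for all numbers of columns up to $k$. Put $K=kt$, take $\delta$ from Theorem 1, and put $m_0=\lceil t/\delta\rceil$. Choose an integer $h$ with $(1+\varepsilon)^{h-2}\ge km_0/\varepsilon^2$.

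**Algorithm 2.**

1. For every collection $F$ of at most $khm_0$ disjoint feasible sets of size at most $k$:

   1.1. Maximize $\sum_\sigma g(\sigma)x_\sigma$ subject to (1)–(3), on the jobs not covered by $F$.

   1.2. Round $x$ by Algorithm 1, and add the sets of $F$.

2. Return the best solution found.

**Theorem 3.** *For each criterion, Algorithm 2 gives a scheme on every recombinable family.*

**Proof.** By Lemma 2, there is a collection $Q$ of disjoint feasible sets, each with size at most $k$ and positive saving, whose total saving satisfies $g(Q)\ge(1-\varepsilon)opt$. A *level of index $i$* consists of the sets of $Q$ with a given size and with saving in $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. A nonempty level is *small* if it has fewer than $m_0$ sets, and *large* otherwise.

Let $i^*$ be the largest index of a small level, and let $F$ consist of the small levels of index greater than $i^*-h$. If there is no small level, let $F$ be empty. Algorithm 2 tries this $F$. The remaining small levels have total saving at most
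$$km_0\sum_{i\le i^*-h}(1+\varepsilon)^{i+1}\le\varepsilon(1+\varepsilon)^{i^*}\le\varepsilon g(Q).$$

Consider a large level with $m$ sets and index $i$. Order its sets uniformly at random, and cut them into groups of $t$. Fewer than $t\le\varepsilon m$ sets are left over. Regard each group as an array, and replace it by the thin sets guaranteed for $\gamma=(1+\varepsilon)^i$. This retains at least a fraction $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$ of the saving of the level. Each thin set has at most $K$ jobs. Split it into its nonempty intersections with the rows.

Do this for all large levels, and let $x_\sigma$ be the probability that $\sigma$ is produced. Every outcome consists of disjoint sets, and its two-job blocks form a matching. Hence (1) and (2) hold. Two jobs can lie in different blocks of one split set only if their sets in $Q$ are distinct and fall in the same group. This has probability at most $(t-1)/(m-1)\le t/m\le\delta$, so (3) holds.

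It follows that $g(F)$ plus the value of the linear program is at least $(1-3\varepsilon)(1-\varepsilon)g(Q)\ge(1-5\varepsilon)opt$. By Theorem 1, $E[apx]\ge(1-12\varepsilon)opt$. $\square$

## 4. Independence systems: approximation results

A *partial transversal* has at most one job from each column. Its *pattern* is the sequence $(B_1,\dots,B_s)$ of nonempty column sets that it takes from the successive rows it meets. An array is *homogeneous* if the feasibility of a partial transversal depends only on its pattern.

For all $k$ and $m$, every array with $k$ columns and enough rows contains a homogeneous array with $m$ rows. To obtain one, color each $k$-set of rows by the collection of patterns $(B_1,\dots,B_s)$ that are feasible on its first $s$ rows. Ramsey's theorem gives $m+k$ rows all of whose $k$-subsets have the same color. Keep the first $m$.

The weights are handled by the next lemma.

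**Lemma 4.** *Fix a criterion, $k$ and $\varepsilon,\gamma>0$. The $k$-sets with saving at least $\gamma$ can be divided into at most $(k/\varepsilon+1)^k$ kinds with the following property. Take an array whose rows have one kind and are sorted by nonincreasing weight, and let $u_j$ be the least weight in column $j$. Then $u_1\ge\dots\ge u_k$ and $\sum_jc_ju_j\ge(1-\varepsilon)\gamma$.*

**Proof.** The kind of a sorted set is the vector of integers $\lfloor k\min\{c_jw_j,\gamma\}/(\varepsilon\gamma)\rfloor$. The $u_j$ are nonincreasing because each row is sorted. For any row $(w_1,\dots,w_k)$ we have $c_ju_j\ge\min\{c_jw_j,\gamma\}-\varepsilon\gamma/k$. Now sum over $j$, and use $\sum_j\min\{c_jw_j,\gamma\}\ge\gamma$. $\square$

**Theorem 5.** *Let $\mathcal C$ have the pair-exchange property. For every fixed $q$ and each of the five criteria, there is a scheme for the instances of order $q$ over $\mathcal C$, with arbitrary weights.*

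**Proof.** We first show that these instances inherit the pair-exchange property. Let $t$ be the number of rows that suffices for $k$ columns in $\mathcal C$, and take an array with $t'=qk^{qk}t$ rows. At least $k^{qk}t$ rows are feasible in the same mode.

Assign each tool independently to a uniformly random column. Keep those rows of this mode in which every tool is assigned to the column of the job that needs it. The jobs of a row need disjoint sets of tools, so a row is kept with probability at least $k^{-qk}$. Some assignment keeps at least $t$ rows. These have a transversal that is thin in the common mode. Its jobs lie in different columns, so they share no tool.

We now prove recombinability. Let $m\ge\max\{t',k/\varepsilon\}$, and consider a large array whose rows have saving at least $\gamma$. Sort each row by weight. Repeatedly remove homogeneous arrays of $m$ rows of one kind. The number of rows left over is bounded in terms of $k,m,\varepsilon$. So it is at most an $\varepsilon$ fraction when the original array is large enough.

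Each removed array has a thin transversal, with some pattern $(B_1,\dots,B_s)$. For $i=0,\dots,m-s$, take the columns $B_1$ from row $i+1$, the columns $B_2$ from row $i+2$, and so on. By homogeneity, this gives at least $m-k\ge(1-\varepsilon)m$ disjoint thin transversals.

The $j$th largest weight in each of them is at least $u_j$. By Lemma 4, each has saving at least $(1-\varepsilon)\gamma$. Altogether we obtain a saving of at least $(1-\varepsilon)^3\gamma$ per original row, and Theorem 3 applies. $\square$

When machines have a fixed capacity, the result extends to the cost itself.

**Corollary 6.** *In Theorem 5, suppose that a machine may hold at most $b$ jobs, where $b$ is fixed. For **Max** and **Mean**, and every fixed $\varepsilon>0$, a partition of expected cost at most $1+\varepsilon$ times the minimum can be found in polynomial time.*

**Proof.** The capacity preserves the pair-exchange property, since a transversal has the same size as a row. Every partition costs at least $\sum_vw_v/b\ge opt/b$. Apply the scheme with accuracy $\varepsilon/b$. $\square$

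For example, take the edges of a graph as jobs and their endpoints as tools, and let the single mode impose no constraint. This is bounded max-edge-coloring, for which the ratio $\min\{1+\frac12+\dots+\frac1b,\;3-2/\sqrt{2b}\}$ is obtained in [3] for fixed $b$.

Systems whose feasible sets have at most two jobs trivially have the pair-exchange property. The next class contains both these systems and BIN PACKING.

**Theorem 7.** *Fix $p\ge0$. Suppose that jobs have sizes in $[0,1]$, and that a set is feasible when*

- *its total size is at most 1;*
- *it is independent in each of $p$ loopless matroids;*
- *it contains no edge of an arbitrary graph on the jobs of size greater than $\frac13$.*

*These systems have the pair-exchange property.*

**Proof.** Call a job *big* if its size exceeds $\frac13$. By Ramsey's theorem, a sufficiently large array with $k$ columns contains $2(p+1)k+1$ rows with the following properties in each column. The sizes are monotone. Either all jobs are big or none is. In each matroid, the independence of a subset of at most $k$ jobs of the column depends only on its cardinality.

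Start with the middle row, and replace its jobs that are not big one at a time. Let $T$ be the current feasible transversal and $v$ the job to be replaced. On one side of $v$, its column has $(p+1)k$ jobs that are no larger than $v$. At most $k-1$ of them lie in rows already used.

In each matroid, the span of $T\setminus\{v\}$ contains at most $k-1$ jobs of this column. Suppose that it contained $k$. These would be dependent. So for some $1\le r<k$, all $r$-subsets of the column would be independent and all $(r+1)$-subsets dependent. Any $r$ jobs of the column would then span $v$, contradicting the independence of $T$.

At most $(p+1)(k-1)$ candidates are thus excluded, and any other candidate preserves feasibility. At the end, only the big jobs still share a row, and there are at most two of them. $\square$

## 5. Color saving: approximation results

Let $D$ be a loopless digraph, in which opposite arcs are allowed. Following [1], define the graph $G(D,m)$ on $\{1,\dots,m\}\times V(D)$. For $i>j$, the vertex $(i,a)$ is adjacent to $(j,b)$ if $a=b$ or $ab$ is an arc of $D$. There are no other edges. Thus the rows are independent sets and the columns are cliques.

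Let $\mathcal G$ be a hereditary class of graphs. An *obstruction* of $\mathcal G$ is a strongly connected digraph $D$ with at least three vertices such that $G(D,m)\in\mathcal G$ for every $m$.

**Theorem 8.** *If $\mathcal G$ has no obstruction, then there is a scheme for the **Max** criterion with arbitrary weights, for any fixed number of modes given by graphs of $\mathcal G$, and no tools.*

**Proof.** We verify recombinability. Fix $k$ and $\varepsilon$. Choose $m\ge k/\varepsilon$ so that $G(D,m)\notin\mathcal G$ for every strongly connected $D$ with between 3 and $k$ vertices.

Sort each row of a large array by weight. As before, Ramsey's theorem lets us group all but a bounded number of rows into arrays of $m$ rows. In each of these, the rows have one kind and are feasible in one mode. Moreover, for $i>j$, the adjacency of $(i,a)$ and $(j,b)$ in that mode depends only on $(a,b)$.

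Consider one such array. Every column is a clique or an independent set. An independent column $a$ is itself a thin set, with saving at least $(m-1)u_a$.

Let $A$ be the set of clique columns. They induce $G(D,m)$ for some digraph $D$ on $A$. By the choice of $m$, the strong components $B_1,\dots,B_s$ of $D$ have at most two vertices each. Number them so that no arc goes from a later component to an earlier one.

Taking $B_1$ from row $i+1$, $B_2$ from row $i+2$, and so on, gives an independent set. If $A$ is nonempty, we get at least $m-k$ disjoint thin sets in this way. Each has saving at least $\sum_{a\in A}u_a-u_1$. In all cases the total saving, including the independent columns, is at least
$$(m-k)(u_2+\dots+u_k)\ge(1-\varepsilon)^2m\gamma,$$
by Lemma 4. Theorem 3 completes the proof. $\square$

**Corollary 9.** *Theorem 8 applies to even-hole-free graphs. It also applies to $H$-free graphs when $H$ is $K_s$, $K_s-e$ or $3K_1$.*

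**Proof.** Let $D$ be strongly connected with at least three vertices. A shortest directed cycle of $D$ is induced. If its length is $l\ge2$, its columns induce a cycle of length $2l$ in $G(D,2)$.

A column of $G(D,s)$ is $K_s$. For an arc $ab$, column $a$ of $G(D,s-1)$ and the vertex $(1,b)$ induce $K_s-e$. Every row contains $3K_1$. So none of the stated classes has an obstruction. $\square$

Line graphs are included, since they are $(K_5-e)$-free.

## 6. Hardness results

In 3-DIMENSIONAL MATCHING we are given disjoint $n$-sets $X_1,X_2,X_3$ and a family $E\subseteq X_1\times X_2\times X_3$. We may assume that every element lies in a triple. Petrank [13] proved that, for some $\beta>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\beta)n$. This holds even if each element lies in at most three triples.

**Lemma 10.** *For some $\beta>0$, the same distinction is NP-hard when $E$ is given as a union of three matchings $E_1,E_2,E_3$.*

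**Proof.** We use the local replacement familiar from PARTITION INTO TRIANGLES [9]. For each triple $e=(x_1,x_2,x_3)$, create nine elements $e^h_i$, with $e^h_i$ on side $i$. Replace $e$ by seven triples:

- three *middle* triples $(e^h_1,e^h_2,e^h_3)$, for $h=1,2,3$;
- three *outer* triples, obtained from the middle ones by replacing $e^h_h$ with $x_h$;
- the *central* triple $(e^1_1,e^2_2,e^3_3)$.

A matching can always use the three middle triples. It can use four of the seven only by taking the central triple and all three outer ones. So both the maximum matching size and the size of each side increase by $3|E|\le9n$. The gap survives with $\beta/10$.

Give distinct colors from $\{1,2,3\}$ to the outer triples at each original element, and give color 1 to the central triples. A middle triple meets only two other triples, so a color is available for it. $\square$

**Theorem 11.** *Suppose that the hereditary class $\mathcal C$ does not have the pair-exchange property. Then, for some $\varepsilon_0>0$, it is NP-hard to approximate the saving within $1-\varepsilon_0$ on instances over $\mathcal C$ with unit weights, three modes and one tool per job. The feasible sets of these instances have bounded size and can be listed explicitly.*

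**Proof.** For some $k$, the class has arbitrarily large arrays with $k$ columns and no thin transversal. We may take them to be homogeneous. There are finitely many patterns, so we may also assume that they all have the same collection $\Pi$ of feasible patterns. This finite collection is built into the reduction.

Among the feasible patterns that use all $k$ columns, choose $(B_1,\dots,B_s)$ with $s$ maximum. Such patterns exist because the rows are feasible. There is no thin transversal, so some part $B_h$ contains three distinct columns $a_1,a_2,a_3$.

Take an instance from Lemma 10. Associate side $X_2$ with column $a_2$, side $X_3$ with column $a_3$, and side $X_1$ with every other column. The $kn$ jobs are the pairs $(a,x)$, where $x$ is on the side associated with column $a$. The job $(a,x)$ needs tool $a$.

To define mode $c\in\{1,2,3\}$, take one of our arrays with $(s-1)n+|E_c|$ rows. Cut the rows into $s$ consecutive segments.

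- For $j\ne h$, segment $j$ has a row for each $x\in X_1$. Keep its cells in the columns $a\in B_j$, and identify them with the jobs $(a,x)$.
- Segment $h$ has a row for each $e\in E_c$. Keep its cells in the columns $a\in B_h$. Identify cell $a$ with the job $(a,x)$, where $x$ is the element of $e$ on the side associated with $a$.

Delete all other cells. No job occurs twice in a mode, because $E_c$ is a matching. Every job occurs in some mode. Each mode belongs to $\mathcal C$ by heredity. The tools allow only partial transversals, so all feasible sets have size at most $k$ and can be listed from $\Pi$ in polynomial time.

The pattern of a feasible $k$-set refines $(B_1,\dots,B_s)$, since different segments use different rows. By the maximality of $s$, it equals this pattern. Its jobs in the columns $B_h$ therefore come from a single triple of $E$. Disjoint feasible $k$-sets give disjoint triples.

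Conversely, a triple of $E$ and an element $x\in X_1$ give a feasible $k$-set, by taking the row of $x$ in every segment other than $h$. So a perfect matching gives a partition into $n$ sets, with saving $(k-1)n$.

Now suppose that there are at most $(1-\beta)n$ disjoint triples. A partition then has $r\le(1-\beta)n$ sets of size $k$. Its number of sets is at least
$$r+\frac{k(n-r)}{k-1}\ge n+\frac{\beta n}{k-1}.$$
Its saving is at most $(1-\beta/(k-1)^2)(k-1)n$. Any positive $\varepsilon_0<\beta/(k-1)^2$ will do. $\square$

The same instances have a constant gap in cost. Hence Corollary 6 also has a converse, with capacity $b=k$.

**Theorem 12.** *If a hereditary graph class $\mathcal G$ has an obstruction, then the conclusion of Theorem 11 holds with three modes given by graphs of $\mathcal G$, and no tools.*

**Proof.** Let $D$ be an obstruction. The graphs $G(D,m)$ are homogeneous arrays. An independent transversal $\{(i_a,a)\}$ satisfies $i_a\le i_b$ for every arc $ab$. Since $D$ is strongly connected, the transversal lies in one row. It is not thin, because $D$ has at least three vertices.

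Use these arrays in the proof of Theorem 11. Their columns are cliques, so the tools are redundant. $\square$

**Corollary 13.** *Assume NP $\ne$ RP.*

(a) *Fix any of the five criteria. A hereditary class of independence systems admits a scheme for every fixed order if and only if it has the pair-exchange property.*

(b) *For **Max** without tools, a hereditary graph class admits a scheme for every fixed number of modes if and only if it has no obstruction. For $H$-free graphs, this happens exactly when $H$ is a complete graph, a complete graph minus an edge, or $3K_1$.*

*Both statements remain true when the weights are required to be 1.*

**Proof.** In view of Theorems 5, 8, 11 and 12 and Corollary 9, only the necessity of the list in (b) remains. We argue as in [1]. If the $H$-free graphs have no obstruction, then for every strongly connected $D$ with at least three vertices, $H$ is an induced subgraph of some $G(D,m)$.

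Taking the complete digraph on three vertices shows that $H$ is complete multipartite, with parts of size at most 3. Taking the directed 4-cycle shows that $H$ is an induced subgraph of the $(m-1)$th power of the cycle $C_{4m}$. This graph has no induced claw, since each neighborhood is a union of two cliques. It has no induced $C_4$ either [1, Example 3.6].

So $H$ has at most one part with more than one vertex, and a part of size 3 must be its only part. $\square$

**Remark 14.** The modes cannot be dropped from Theorems 11 and 12. Complete multipartite graphs have an obstruction, but with one mode and no tools their parts form an optimal solution for **Max**.

The tools cannot be dropped from Theorem 11. Bipartite graphs are covered by Corollary 9, yet they do not have the pair-exchange property. To see this, take three columns $a,b,c$, and join $(i,a)$ to $(j,b)$ and $(j,c)$ whenever $i\ne j$. The rows are then the only independent transversals.
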